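# How Many Measurements Can Lightweight Agents Pool? A Root Law for Distributed Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents that learn a latent function by Gaussian process regression (GPR) while broadcasting $S$ bits per round over a network whose topology they do not know. Suppose that order $n$ independent measurements of a test point can reach an agent within $L$ rounds. We prove that, in the worst case, they are worth
$$S\,(n/S)^{1/L}$$
measurements. The reciprocal of this number is the optimal mean squared error, up to polylogarithmic factors for fixed $L$ and up to $n^{o(1)}$ uniformly in $S$ and $L$. The error is attained by an algorithm with exactly calibrated variances that is never worse than nearest-neighbor GPR. The lower bound covers all algorithms, including those with unlimited memory and shared randomness, and holds on networks that are undirected and connected in every round. It thus determines the price of double counting in decentralized fusion.

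## I. INTRODUCTION

The main statistical reason for $n$ agents to cooperate is that pooling their measurements divides the noise variance by $n$. Centralized GPR [2] obtains this factor automatically. Distributed versions of GPR, such as [1], [3], [4], replace the exchange of datasets by the exchange of short summaries.

Yuan and Zhu [1] propose Lightweight Distributed GPR (LiDGPR) for streaming data on time-varying graphs, and show that communication helps some agents while hurting none. Their aggregated variance is the harmonic mean of the local variances, so it is never smaller than that of the best agent. In particular, equally good sensors gain no factor $n$. This paper asks how much of that factor any lightweight algorithm can gain.

The obstacle is *double counting*, also called data incest: two incoming summaries may depend on the same measurement. The aggregation rule of [1] is an equal-weight case of covariance intersection [5], which is safe under unknown correlations and optimal among conservative linear rules for two estimates [6]. Optimal or nearly optimal fusion is possible on trees [7], [8], and when interacting agents have independent histories [9]. Average consensus eventually weights all agents equally, but may need order $n^2$ rounds or more [10]. Duplicate-insensitive sketches [11]–[13] work on any topology. They use order $\epsilon^{-2}$ registers for accuracy $\epsilon$, which makes $S$ bits worth roughly $S$ measurements. These results leave open whether some other summary, using labels, hashes or correlation estimates, is worth all $n$.

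Existing lower bounds do not decide this. Those for distributed estimation treat disjoint datasets [14], [15], or the correlation between two parties [16]. The closest result is by Kuhn and Oshman [17]: approximating the size of a directed network of diameter two within $1\pm\epsilon$ takes $\Omega(\min\{n,\epsilon^{-2}\}/S)$ rounds. Estimation behaves differently from counting. Of two overlapping datasets, the larger already contains half of the union, so a large statistical loss has to involve many parties.

**Contribution statement.** We determine the worst-case value of communication as a function of the number of measurements, the message length and the number of hops.

- We give an algorithm for arbitrary streaming inputs and graphs. It retains a Pareto guarantee in the spirit of [1], and pools $S(n/S)^{1/L}$ measurements up to logarithmic factors.
- We prove that no algorithm does substantially better, under the network assumptions of [1]. This is the main result. It extends to fixed directed graphs and to latent functions that change over time.

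The algorithm builds on Cohen's rank-based sketches [18], [19]. The lower bound uses a Fisher information inequality of Barnes, Han and Özgür [15]. Its use of polynomials in the frequency of an item is related to lower bounds for estimating the unseen [20]. The new step is to show that an *arbitrary* protocol on a random tree responds to most sources as a low-degree polynomial of their frequency.

*Notations:* Superscript $[i]$ refers to agent $i$, and $\rho$ is Euclidean distance. The letter $C$ denotes absolute constants that may change between occurrences, and $n$ is assumed to exceed an absolute constant. The symbol $\xi$ denotes a standard Gaussian vector, and $g_{-x}$ is the vector $g$ without coordinate $x$. For probability vectors, $d_H^2(\pi,\pi')\triangleq\sum_\omega(\sqrt{\pi_\omega}-\sqrt{\pi'_\omega})^2$, which is at most $\|\pi-\pi'\|_1\le2$. Finally,
$$N(n,S,L)\triangleq S\,(n/S)^{1/L}.$$

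## II. PROBLEM STATEMENT

*Network model.* The agents are $\mathcal V=\{1,\dots,n\}$. In round $t\ge1$, agent $i$ hears its neighbors $\mathcal N^{[i]}(t)$ in a directed graph $\mathcal G(t)$ with weight matrix $A(t)$. We use the conditions of [1].

**Assumption II.1.** (Network). For some $b\ge1$ and $\alpha>0$:

1. the union of any $b$ consecutive graphs is strongly connected;
2. every $A(t)$ is doubly stochastic;
3. all diagonal entries and all nonzero entries of $A(t)$ are at least $\alpha$. ∎

*Observation model.* At each time $t\ge0$, agent $i$ takes the sample labeled $(i,t)$:
$$y^{[i]}(t)=\eta(z^{[i]}(t))+e^{[i]}(t),\qquad e^{[i]}(t)\sim\mathcal N(0,\sigma_e^2).$$
The noises are independent of each other and of $\eta$. Round $t$ takes place between times $t-1$ and $t$. We fix a test point $z_*$; several test points can be treated in parallel.

**Assumption II.2.** (Prior). We have $\eta\sim\mathcal{GP}(0,k)$ with $k=\kappa(\rho(\cdot,\cdot))$, where $\kappa$ is positive and nonincreasing and $\kappa(0)=\sigma_f^2$. Some input $z'$ satisfies $k(z_*,z')<\sigma_f^2$. ∎

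An *instance* consists of the graphs, weights and inputs. It is chosen independently of $\eta$, the noises and the algorithm's randomness. The samples that can have reached agent $i$ by time $t$ are
$$\mathcal C^{[i]}(0)=\{(i,0)\},\qquad \mathcal C^{[i]}(t)=\{(i,t)\}\cup\bigcup_{j\in\mathcal N^{[i]}(t)\cup\{i\}}\mathcal C^{[j]}(t-1).$$

*Communication model.* In an *$S$-bit algorithm*, the agents know $n$, $k$, $\sigma_e$, $z_*$ and their own labels, and they share a random seed. In round $t$, an agent is told its in-degree and out-degree, and broadcasts a string in $\{0,1\}^S$. It then receives its neighbors' labels and strings, and its row of $A(t)$. At time $t$ it outputs a prediction $\mu^{[i]}(t)$ of $\eta(z_*)$. Memory and computation are unrestricted.

*Problem statement.* We want to determine
$$R(n,S,L)\triangleq\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\big[(\mu^{[1]}(L)-\eta(z_*))^2\big].$$
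The infimum is over $S$-bit algorithms. The supremum is over instances that satisfy Assumption II.1 and in which $\mathcal C^{[1]}(L)$ contains at least $n/2$ samples with input $z_*$. With unlimited messages, the error is at most $2\sigma_e^2/n$.

## III. PRELIMINARIES

For a fixed set of samples, *full GPR* returns the conditional mean and variance of $\eta(z_*)$ given their outputs [2]. The variance depends only on the inputs. It equals the mean squared error of the conditional mean, and no predictor based on these samples has smaller error.

We use two classical inequalities.

*Gaussian hypercontractivity* [21]. Let $T_\gamma f(h)=\mathbb Ef(\gamma h+\sqrt{1-\gamma^2}\,\xi)$, where $0\le\gamma\le1$. For $r\ge1$, the norms with respect to standard Gaussian measure satisfy $\|T_\gamma f\|_r\le\|f\|_{1+\gamma^2(r-1)}$.

*Markov's polynomial inequality* [22]. A real polynomial $\varphi$ of degree at most $D$ satisfies $\max_{[0,P]}|\varphi'|\le(2D^2/P)\max_{[0,P]}|\varphi|$.

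## IV. SKETCHED DISTRIBUTED GPR

### A. The algorithm

The seed assigns to each sample label an independent uniform *rank* in $[0,1]$. One sample *dominates* another if its rank is smaller and its input is at least as close to $z_*$. Fix an integer $s\ge1$. The *sketch* $\mathrm{Sk}(\mathcal D)$ of a set of samples $\mathcal D$ consists of those dominated by fewer than $s$ members of $\mathcal D$.

> **Algorithm 1** (agent $i$, time $t$; at $t=0$ only the new sample is available)
>
> 1. Broadcast the sketch $\mathcal S^{[i]}(t-1)$ and the previous predictive mean and variance.
> 2. Let $\mathcal R^{[i]}(t)$ be the union of $\mathcal S^{[i]}(t-1)$, the received sketches and the new sample. Remove duplicates by label.
> 3. Set $\mathcal S^{[i]}(t)=\mathrm{Sk}(\mathcal R^{[i]}(t))$.
> 4. Run full GPR on $\mathcal R^{[i]}(t)$.
> 5. Among this prediction, the previous one and the received ones, let $(\mu^{[i]}(t),\sigma^{[i]}(t)^2)$ be the one with the smallest variance. Break ties in a fixed order.

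Raw samples are pooled only where duplicates can be removed. Finished predictions are selected and never combined.

### B. Performance guarantee

Assumption II.2 is in force throughout.

**Theorem IV.1.** *(Achievable error).* Algorithm 1 has the following properties on every instance, for every agent $i$ and time $t\ge1$.

**Part I:** The variance is exact: $\mathbb E[(\mu^{[i]}(t)-\eta(z_*))^2\mid\text{seed}]=\sigma^{[i]}(t)^2$. It is nonincreasing in $t$, and it is at most the variance of GPR on the single sample of $\mathcal C^{[i]}(t)$ nearest to $z_*$. Moreover, $\mathbb E|\mathcal S^{[i]}(t)|\le s(1+\ln|\mathcal C^{[i]}(t)|)$.

**Part II:** For any $r\ge0$, let $U$ be the number of samples of $\mathcal C^{[i]}(t)$ within distance $r$ of $z_*$. If $U\ge s$, then with $M=s(U/s)^{1/t}$,
$$\mathbb E\big[(\mu^{[i]}(t)-\eta(z_*))^2\big]\le2\big(\sigma_f^2-\kappa(r)\big)+\sigma_e^2\,\frac{1+2\ln(M+1)}{M}.\qquad∎$$

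The main theorem shows that this rate cannot be improved. Define
$$\sigma_*^2\triangleq\sigma_f^2-k(z_*,z')^2/\sigma_f^2>0,\qquad\sigma_0^2\triangleq\min\{\sigma_e^2,\sigma_*^2\}.$$

**Theorem IV.2.** *(Price of double counting).* Let $8\le S\le n$, $L\ge1$ and $(22\ln n)^L\le n$. Each part below provides a random instance. In every realization, Assumption II.1 holds with $b=1$, and $\mathcal C^{[1]}(L)$ contains at least $n/2$ samples with input $z_*$.

**Part I:** There is such a random instance, with undirected graphs and $\alpha=1/n$, on which every $S$-bit algorithm satisfies, for all $t\le n/8$,
$$\mathbb E\big[(\mu^{[1]}(t)-\eta(z_*))^2\big]\ge\frac{\sigma_0^2}{(C\ln n)^{12L}\,N(n,S,L)}.$$

**Part II:** For each $1\le t\le n/S$, there is such a random instance, with a time-invariant directed graph and $\alpha=1/(2n^2)$, on which the same bound holds at time $t$ with $N(n,tS,L)$ in place of $N(n,S,L)$. ∎

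The algorithm may be designed with full knowledge of the distribution of the instance. The two theorems together give the root law.

**Corollary IV.3.** *(Root law).* Let $L_0=\lceil\sqrt{\ln n/\ln\ln n}\,\rceil$. There is a constant $C_1$, depending only on $k,\sigma_e,z_*,z'$, such that for $n\ge C_1$, $C_1\ln n\le S\le n$ and $1\le L\le n/8$,
$$\frac{(C_1\ln n)^{-13\min\{L,L_0\}}}{N(n,S,L)}\le R(n,S,L)\le\frac{C_1\ln^2n}{N(n,S,L)}.$$
In particular, $1/R(n,S,L)=S(n/S)^{1/L}n^{o(1)}$ uniformly in $S$ and $L$. ∎

For a static function, consensus eventually removes the loss. For a changing function, the loss can be permanent.

**Corollary IV.4.** *(Dynamic latent function).* Let $S$ and $L$ be as in Theorem IV.2, and let $L\le T\le n/8$. Suppose $\eta$ is redrawn independently in each epoch of $T+1$ time instants. There is a random instance on which the lower bound of Theorem IV.2, Part I, holds at *all* times. With unlimited messages, the error is at most $2\sigma_e^2/n$ at all but the first $L$ instants of each epoch. ∎

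### C. Discussion

*Value of communication.* Up to the factors in Corollary IV.3, $n$ measurements have the following worth.

| Hops needed to arrive | $1$ | $2$ | $3$ | $L\to\infty$, however slowly |
|---|---|---|---|---|
| Effective number of measurements | $n$ | $\sqrt{nS}$ | $n^{1/3}S^{2/3}$ | $S\,n^{o(1)}$ |

At two hops, matching the centralized error within a constant already requires $n/\mathrm{polylog}(n)$ bits per message, which is nearly enough to forward every measurement.

*Relation to LiDGPR.* If $S=n^{o(1)}$ and $L\to\infty$, no algorithm can guarantee a variance reduction beyond $n^{o(1)}$. In this worst-case sense, the factor $n$ given up by LiDGPR and by covariance intersection cannot be recovered by a better fusion rule.

*Source of the loss.* If the graphs were known, each agent at each time could designate one successor on a route to agent 1. Adding partial sums along these routes would give error $\mathcal O(1/n)$ with $\mathcal O(\ln n)$ bits. The loss therefore needs both short messages and an unknown topology.

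*Scope.* The lower bound uses graphs of large degree, and senders that know how many agents listen but not which ones. We do not claim the same law for graphs of bounded degree.

## V. PROOFS

### A. Proof of Theorem IV.1

**Part I.** Every prediction is full GPR on some set of samples. That set is determined by the instance and the ranks, because variances do not depend on outputs. This proves exactness, and Line 5 gives monotonicity.

We show by induction that $\mathcal S^{[i]}(t)=\mathrm{Sk}(\mathcal C)$, where $\mathcal C=\mathcal C^{[i]}(t)$. A member of $\mathrm{Sk}(\mathcal C)$ belongs to the sketch of every subset of $\mathcal C$ containing it. Hence $\mathrm{Sk}(\mathcal C)\subseteq\mathcal R^{[i]}(t)\subseteq\mathcal C$. If a sample has at least $s$ dominators in $\mathcal C$, then by transitivity the $s$ of them with the lowest ranks lie in $\mathrm{Sk}(\mathcal C)$. So Line 3 discards that sample, which completes the induction.

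The lowest-ranked of the nearest samples has no dominator, so it is used in Line 4. This gives the comparison with the nearest sample. The $j$-th nearest sample is in the sketch with probability at most $s/j$, and summing over $j$ gives the size bound.

**Part II.** *Outline:* We find an earlier step at which the reachable set grows by a large factor, and show that many distinct samples arrive at that step.

Call a sample *near* if it is within distance $r$ of $z_*$. The plain average of $X$ near samples has mean squared error at most $2(\sigma_f^2-\kappa(r))+\sigma_e^2/X$. By Line 5, it suffices to find an agent and a time in the past of $(i,t)$ at which the number $X$ of near samples in $\mathcal R$ satisfies
$$\mathbb E[1/X]\le\big(1+2\ln(M+1)\big)/M.\tag{1}$$
If $U=s$, then $(i,t)$ itself has $X=s=M$. So assume $U>s$.

Walk backward from $(i,t)$. At each step, move to the agent, among the current one and its neighbors, whose previous reachable set has the most near samples. Let $U_j$ be the number of near samples at time $j$ along this walk. Since $U_0\le1\le s$, the ratios $\max\{U_j,s\}/\max\{U_{j-1},s\}$ have product $U/s$. Thus some $j$ satisfies
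$$U_j\ge(M/s)B,\qquad B\triangleq\max\{U_{j-1},s\}.$$

At this step, the $U_j$ near samples are covered by sets of size at most $B$: the near parts of the preceding reachable sets, and the new sample. Assign to each near sample one set containing it. The sample belongs to $\mathcal R$ unless its set contains at least $s$ samples of smaller rank.

List the near samples by increasing rank, which is a uniformly random order. The set assigned to the $a$-th sample contains on average at most $(a-1)B/U_j\le(a-1)s/M$ earlier samples. So the $a$-th sample is missing from $\mathcal R$ with probability at most $(a-1)/M$. In particular, $X\ge1$.

If $2a\le M$ and $X\le a$, then at least $a$ of the first $2a$ samples are missing. Hence $\mathbb P\{X\le a\}\le2a/M$, a bound that is trivial when $2a>M$. Therefore
$$\mathbb E[1/X]=\sum_{a\ge1}\frac{\mathbb P\{X\le a\}}{a(a+1)}\le\frac2M\sum_{a\le M}\frac1{a+1}+\frac1M,$$
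which gives (1). ∎

### B. Proof of Theorem IV.2

We first construct a random tree of relays that listen to sources. We then prove three lemmas and use them to bound the total influence of the sources on the root. Lastly, we embed the tree in a network and convert the influence bound into an error bound. We write $N=N(n,S,L)$ and use the following parameters.

| Symbol | Definition | Meaning |
|---|---|---|
| $\Lambda$ | $\lceil10\ln n\rceil$ | logarithmic scale, with $e^{-\Lambda}\le n^{-10}$ |
| $K$ | $\lfloor(n/S)^{1/L}\rfloor$ | mean number of children |
| $n_\ell$ | $K^{L-\ell}$ | number of relays in layer $\ell$ |
| $\beta_\ell$ | $(2\Lambda)^{-\ell}$ | size of the perturbation in layer $\ell$ |
| $v_0$ | $\lceil\ln(10/n_1)\rceil$ | typical log-popularity of a source |
| $D_\ell$ | $(140\Lambda^2)^{\ell-1}$ | polynomial degree in layer $\ell$ |

The hypotheses give $\beta_L^{-1}\le n$. Since $K\ge\frac12(n/S)^{1/L}$, we also have
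$$n/n_1+SK\le2^LN.\tag{2}$$

#### 1) A random relay tree

There are $m\le n$ *sources*, and layers $V_1,\dots,V_L$ of *relays* with $|V_\ell|=n_\ell$. The single relay in $V_L$ is the *root*. The number of relays is at most $K^L\le n/S$ if $K\ge2$, and equals $L$ otherwise. In both cases it is at most $n/8$.

Let $q$ be the density that spreads mass $1/8$ uniformly on $[-\Lambda,v_0]$ and equals $\frac78e^{v_0-v}$ for $v>v_0$. With $\bar q(v)\triangleq\min\{1,e^{v_0-v}\}$,
$$\bar q(v)/(16\Lambda)\le q(v)\le\bar q(v),\qquad v\ge-\Lambda.\tag{3}$$

The wiring is drawn as follows, with independent randomness in each step.

1. Each relay in $V_\ell$, $\ell<L$, independently picks a uniform parent in $V_{\ell+1}$. Call the resulting tree $\mathcal T$.
2. Draw $g\in\mathbb R^m$ with independent coordinates of density $q$.
3. Give each $u\in V_\ell$ the state $G_u=G_{\mathrm{par}(u)}+\beta_\ell\xi_u$, with independent $\xi_u$. For the root, set $G_{\mathrm{par}(u)}=g$.
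4. Each $u\in V_1$ hears each source $x$ independently, with probability $\min\{1,e^{G_{u,x}}\}$.

The states serve only to generate the wiring, and no relay observes them. We call the exponential of coordinate $x$ of a state the *popularity* of $x$. We allow popularity zero, which corresponds to the coordinate $-\infty$.

A *tree protocol* is a family of deterministic maps. A relay in $V_1$ maps the set of sources it hears to an $S$-bit message. A higher relay maps the set of its children and their messages to an $S$-bit message. The root's message is a single bit.

Given $\mathcal T$, let $F(g)$ be the conditional probability that the root outputs 1. Let $g^{(x)}$ be $g$ with coordinate $x$ replaced by $-\infty$.

**Proposition V.1.** *(Total influence).* Every tree protocol satisfies
$$\sum_{x=1}^m\mathbb E\,\big|F(g)-F(g^{(x)})\big|\le(C\Lambda)^{6L-1}\sqrt N.$$

For comparison, a majority vote over $N$ sources has total influence of order $\sqrt N$.

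#### 2) Three lemmas

For a smooth family $\lambda(H)$ of probability vectors, $H\in\mathbb R^m$, let
$$I_x\lambda\triangleq\sum_\omega(\partial_x\lambda_\omega)^2/\lambda_\omega$$
be the Fisher information in coordinate $x$. Components that vanish identically are omitted. The first lemma is the Gaussian case of the bound in [15]; we include its short proof.

**Lemma V.2.** Let $\nu(H)$ be a measurable family of laws on $\{0,1\}^S$, and let $\lambda(H)=\mathbb E\nu(H+a\xi)$. Then $\sum_xI_x\lambda(H)\le2S\ln2/a^2$ for every $H$.

**Proof:** Write $f=\nu_\omega(H+a\xi)\in[0,1]$, so that $\nabla\lambda_\omega=\mathbb E[\xi f]/a$. Put $w=\mathbb E[\xi f]/\lambda_\omega$. Jensen's inequality gives
$$e^{\|w\|^2}\le\mathbb E[e^{w\cdot\xi}f]/\lambda_\omega\le e^{\|w\|^2/2}/\lambda_\omega.$$
Hence $\|\nabla\lambda_\omega\|^2/\lambda_\omega\le2a^{-2}\lambda_\omega\ln(1/\lambda_\omega)$. Sum over $\omega$ and bound the entropy by $S\ln2$. ∎

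The second lemma will prevent siblings from coordinating through the state of their parent.

**Lemma V.3.** Let $0\le f\le B$ and $W(H)=\mathbb Ef(H+a\xi)$. If $H\sim\mathcal N(h,a'^2I)$ with $a'\le a/\Lambda$, then
$$\mathbb P\big\{W(H)>e^2\big(\mathbb EW(H)+Be^{-\Lambda}\big)\big\}\le e^{-\Lambda}.$$

**Proof:** Scale so that $B=1$. Let $\tilde f(\xi)=f(h+\sqrt{a^2+a'^2}\,\xi)$ and $\gamma^2=a'^2/(a^2+a'^2)\le\Lambda^{-2}$. Then $W(H)$ has the law of $T_\gamma\tilde f(\xi)$. Put $p=1+1/\Lambda$ and $w=\mathbb E\tilde f+e^{-\Lambda}$. Hypercontractivity gives
$$\|W(H)\|_\Lambda\le\|\tilde f\|_p\le w^{1/p}\le ew,$$
where the last step uses $w\ge e^{-\Lambda}$. The tail bound follows from this bound on the $\Lambda$-th moment. ∎

For a bounded vector-valued function $f$ on $[0,P]$, define
$$\mathrm{err}_D(f,P)\triangleq\min_{\deg\varphi\le D}\ \sup_{p\in[0,P]}\|f(p)-\varphi(p)\|_1,$$
where $\varphi$ ranges over vector-valued polynomials. This is a seminorm in $f$. For a family of laws it is at most 1, and it does not increase when the laws are pushed forward by a fixed map.

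The third lemma says that a product of slowly varying laws increases the degree by a factor that does not depend on the number of laws.

**Lemma V.4.** Let $\pi_c(p)$ be finitely many families of probability vectors such that $\sum_cd_H^2(\pi_c(p),\pi_c(0))\le5\Lambda^2$ for all $p\in[0,P]$. Then
$$\mathrm{err}_{140\Lambda^2D}\Big(\bigotimes_c\pi_c,P\Big)\le2\sum_c\mathrm{err}_D(\pi_c,P)+e^{-\Lambda}.$$

**Proof:** Let $\varphi_c$ be best approximations of degree at most $D$, with errors $\epsilon_c$. We may assume $\epsilon\triangleq\sum_c\epsilon_c\le1$. Then
$$\Big\|\bigotimes_c\pi_c-\bigotimes_c\varphi_c\Big\|_1\le e^\epsilon-1\le2\epsilon.$$

For $a,a'\ge0$ and complex $\zeta$ with $|\zeta|=2$,
$$|a+\zeta(a'-a)|-a-(a'-a)\,\mathrm{Re}\,\zeta\le\min\Big\{\frac{2(a'-a)^2}a,\ 4|a'-a|\Big\}\le18\big(\sqrt{a'}-\sqrt a\big)^2.$$
The first bound in the minimum follows from concavity of the square root, and the second from the triangle inequality. For the last step, use the first bound when $a'\le4a$ and the second otherwise.

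Apply this to the coordinates of $\pi_c(0)$ and $\pi_c(p)$ and sum. The linear terms cancel, so
$$\big\|\pi_c(0)+\zeta(\varphi_c(p)-\pi_c(0))\big\|_1\le1+18\,d_H^2(\pi_c(p),\pi_c(0))+2\epsilon_c.$$

Now expand
$$\bigotimes_c\big[\pi_c(0)+\zeta(\varphi_c(p)-\pi_c(0))\big]=\sum_j\zeta^j\Phi_j(p).$$
Each $\Phi_j$ is a polynomial in $p$ of degree at most $jD$. On $|\zeta|=2$ the left side has norm at most $e^{90\Lambda^2+2}$, so Cauchy's formula gives $\|\Phi_j(p)\|_1\le2^{-j}e^{90\Lambda^2+2}$. Set $\zeta=1$ and drop the terms with $j>140\Lambda^2$. Their total norm is at most $e^{-\Lambda}$. ∎

#### 3) Proof of Proposition V.1

*Outline:* We measure by Fisher information the attention that relays pay to a source. Up to the popularity at which this attention becomes substantial, $F$ is nearly a polynomial of low degree. Such a polynomial cannot react strongly at low popularity without reacting much more strongly at higher popularity. Lemma V.2 limits the total attention, and summing over the sources gives the result.

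Given $\mathcal T$, let $\nu_u(G)$ be the law of the message of $u\in V_\ell$ when its state is $G$. Let
$$\pi_u(H)\triangleq\mathbb E\nu_u(H+\beta_\ell\xi)$$
be its law when the state of its parent is $H$. Both functions depend only on the subtree below $u$. For $\ell\ge2$, $\nu_u(G)$ is a push-forward of $\bigotimes_c\pi_c(G)$, where $c$ ranges over the children of $u$.

Suppose $x$ has popularity $p$ at the parent of $u$. By a union bound, some relay of $V_1$ in the subtree of $u$ hears $x$ with probability at most $2np$. Hence
$$\text{changing this popularity from }p\text{ to }0\text{ changes }\pi_u\text{ by at most }4np\text{ in }\|\cdot\|_1.\tag{4}$$

*Step 1: Attention.* For $c\in V_\ell$ with $\ell<L$, split its perturbation into two halves. With $a_\ell=\beta_\ell/\sqrt2$, define
$$\lambda_c(H)=\mathbb E\nu_c(H+a_\ell\xi),\qquad J_{c,x}(H)=\mathbb E\,(I_x\lambda_c)(H+a_\ell\xi).$$
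We have $\pi_c(H)=\mathbb E\lambda_c(H+a_\ell\xi)$. The Cauchy–Schwarz inequality and Lemma V.2 therefore give, for every $H$,
$$I_x\pi_c(H)\le J_{c,x}(H),\qquad\sum_xJ_{c,x}(H)\le3S/\beta_\ell^2.\tag{5}$$

Fix a source $x$, and write a state as $(h,v)$, where $v$ is coordinate $x$. For integers $\tau\in[v_0,-1]$, define the *attention* of $c$ to $x$, and its conditional mean, by
$$W_c(h,\tau)=\int_{-\Lambda}^{\tau+1}J_{c,x}(h,v)\,dv,\qquad\overline W_c(\tau)=\mathbb E\big[W_c(G_{\mathrm{par}(c),-x},\tau)\mid\mathcal T,g_{-x}\big].$$
Given $g$, the state $G_{\mathrm{par}(c)}$ has law $\mathcal N(g,a_\ell'^2I)$, where
$$a_\ell'^2=\sum_{j>\ell}\beta_j^2\le a_\ell^2/\Lambda^2.$$
In particular, $\overline W_c(\tau)$ depends only on $g_{-x}$ and the subtree below $c$. It does not depend on the parent choices made in layer $\ell$ or above.

Call an integer $\tau$ *quiet* if $v_0\le\tau\le-1$ and
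$$\sum_{c\in V_\ell}\overline W_c(\tau)\le n_{\ell+1}\qquad\text{for every }\ell<L.\tag{6}$$
Let $\tau_x$ be the smallest integer $\tau\ge v_0$ such that $\tau+1$ is not quiet. It is a function of $(\mathcal T,g_{-x})$, and it is either quiet or equal to $v_0$.

The next two claims are proved after the proposition.

*Claim V.1.1.* There is an event $\mathcal B_x$, determined by $(\mathcal T,g_{-x})$ and of probability at most $n^{-2}$, outside which the following holds. For every quiet $\tau$, the function $p\mapsto F(g_{-x},\ln p)$ is uniformly within $3n^{-7}$ of a polynomial of degree at most $D_L$ on $[0,e^\tau]$.

*Claim V.1.2.* $\displaystyle\sum_x\mathbb E\,\bar q(\tau_x)\le80\,m/n_1+C\Lambda SK\beta_L^{-2}$.

*Step 2: Influence of one source.* Fix $(\mathcal T,g_{-x})$ outside $\mathcal B_x$, and write $\tau=\tau_x$. Define
$$\Delta(v)=F(g_{-x},v)-F(g_{-x},-\infty),\qquad E_x=\int\Delta'(v)^2q(v)\,dv.$$
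By (3), $\int_{-\Lambda}^v1/q\le48\Lambda^2/\bar q(v)$. Using (4) below $-\Lambda$ and Cauchy–Schwarz above it, we obtain for all $v$
$$|\Delta(v)|\le4n^{-9}+7\Lambda\sqrt{E_x/\bar q(v)}.\tag{7}$$

We bound $\int|\Delta|q$ separately above and below $\tau$. Since $\int_\tau^\infty\sqrt{\bar q}=2\sqrt{\bar q(\tau)}$, the region $v>\tau$ contributes at most $4n^{-9}+14\Lambda\sqrt{E_x\bar q(\tau)}$.

On $v\le\tau$ we have $|\Delta(v)|\le\Delta_{\max}$, where $\Delta_{\max}$ is the right side of (7) at $\tau$. If $\tau=v_0$, then $\bar q(\tau)=1$ and this region contributes at most $4n^{-9}+7\Lambda\sqrt{E_x\bar q(\tau)}$.

Otherwise $\tau$ is quiet. Let $\varphi$ be the polynomial of Claim V.1.1, and apply Markov's polynomial inequality to $\varphi-\varphi(0)$. This gives
$$|\Delta(v)|\le6n^{-7}+2D_L^2\,e^{v-\tau}\,(\Delta_{\max}+6n^{-7}),\qquad v\le\tau.$$
Moreover, $q(v)\le e^{v_0-v}$ implies $\int_{-\Lambda}^\tau e^{v-\tau}q(v)\,dv\le\Lambda\bar q(\tau)$.

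In both cases we conclude that
$$\int|\Delta|\,q\le CD_L^2\Lambda^2\Big(\sqrt{E_x\,\bar q(\tau_x)}+n^{-2}\Big).\tag{8}$$

*Step 3: Summation.* The function $F$ is a Gaussian smoothing, at scale $\beta_L$, of a function with values in $[0,1]$. Hence $\|\nabla F\|\le\beta_L^{-1}$, and so $\sum_x\mathbb EE_x\le\beta_L^{-2}$. On $\mathcal B_x$ we use $|\Delta|\le1$. Summing (8) and applying Cauchy–Schwarz gives
$$\sum_x\mathbb E|F(g)-F(g^{(x)})|\le CD_L^2\Lambda^2\Big(\beta_L^{-1}\Big(\sum_x\mathbb E\bar q(\tau_x)\Big)^{1/2}+1\Big).$$
By Claim V.1.2 and (2), the right side is at most
$$CD_L^2\Lambda^{5/2}(2\Lambda)^{2L}\sqrt{2^LN}\le(C\Lambda)^{6L-1}\sqrt N.\qquad∎$$

*Proof of Claim V.1.1:* We first show that the random choice of parents spreads the attention evenly. Fix $\tau$, $\ell<L$ and $u\in V_{\ell+1}$. Condition on $g_{-x}$ and on the parent choices below layer $\ell$. This fixes $w_c\triangleq\min\{1,\overline W_c(\tau)\}$ for all $c\in V_\ell$. If the inequality in (6) holds for this $\ell$, then
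$$\mathbb E\exp\Big(\sum_{c\text{ child of }u}w_c\Big)\le\exp\Big((e-1)\sum_{c\in V_\ell}w_c/n_{\ell+1}\Big)\le e^2.$$
So the sum over the children exceeds $\Lambda$ with probability at most $e^{2-\Lambda}$. A union bound over $\tau$ and $u$ gives an event $\mathcal B_x$ of probability at most $\Lambda ne^{2-\Lambda}\le n^{-2}$. Outside it, every quiet $\tau$ satisfies
$$\sum_{c\text{ child of }u}w_c\le\Lambda\qquad\text{for every relay }u\notin V_1.\tag{9}$$

Fix $(\mathcal T,g_{-x})$ outside $\mathcal B_x$, and a quiet $\tau$. In the rest of this proof, probabilities are conditional on $(\mathcal T,g_{-x})$.

Second, we verify the hypothesis of Lemma V.4. The Euclidean speed of the curve $v\mapsto\sqrt{\pi_c(h,v)}$ is $\frac12\sqrt{I_x\pi_c}$. By (4), (5) and Cauchy–Schwarz, for all $v\le\tau+1$,
$$d_H^2\big(\pi_c(h,v),\pi_c(h,-\infty)\big)\le\min\big\{2,\ \tfrac12\Lambda W_c(h,\tau)+8n^{-9}\big\}.\tag{10}$$

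The function $W_c(\cdot,\tau)$ is a Gaussian smoothing, at scale $a_\ell$, of a nonnegative function bounded by $3\Lambda S/\beta_\ell^2\le n^4$. Let $u$ be the parent of $c$. By Lemma V.3, with probability at least $1-n^{-10}$,
$$W_c(G_{u,-x},\tau)\le e^2\big(\overline W_c(\tau)+n^{-6}\big).$$
On this event, the right side of (10) at $h=G_{u,-x}$ is at most $4\Lambda w_c+1/n$. By (9) and a union bound, with probability at least $1-n^{-9}$,
$$\sum_{c\text{ child of }u}d_H^2\big(\pi_c(G_{u,-x},v),\pi_c(G_{u,-x},-\infty)\big)\le5\Lambda^2\quad\text{for all }v\le\tau+1.\tag{11}$$

Finally, we propagate the approximation up the tree. Put $P_\ell=\exp(\tau+2^{1-\ell})\le1$. For $u\in V_\ell$, define
$$\delta_u=\mathbb E\,\mathrm{err}_{D_\ell}\big(p\mapsto\nu_u(G_{u,-x},\ln p),\ P_\ell\big),$$
$$\delta'_u=\mathbb E\,\mathrm{err}_{D_\ell}\big(p\mapsto\pi_u(G_{\mathrm{par}(u),-x},\ln p),\ P_{\ell+1}\big).$$

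Passing from the parent to $u$ multiplies the popularity by $e^{\beta_\ell\xi_{u,x}}$. This preserves polynomial degree. It maps $[0,P_{\ell+1}]$ into $[0,P_\ell]$ unless $\xi_{u,x}>\Lambda^\ell$, which has probability at most $n^{-10}$. Jensen's inequality for the seminorm $\mathrm{err}$ therefore gives
$$\delta'_u\le\delta_u+n^{-10}.$$

For $u\in V_1$, the law $\nu_u$ is affine in $p\in[0,1]$, so $\delta_u=0$. For a higher relay, we use Lemma V.4 on the event (11) and $\mathrm{err}\le1$ off it. This gives
$$\delta_u\le2\sum_{c\text{ child of }u}\delta'_c+n^{-10}+n^{-9}.$$
Thus $\delta'_u\le2\sum_c\delta'_c+3n^{-9}$ for every relay. There are at most $n$ relays and $2^L\le n$, so $\delta'_{\rm root}\le3n^{-7}$. Since $P_{L+1}\ge e^\tau$, the claim follows. □

*Proof of Claim V.1.2:* Write $\tau=\tau_x$. If $\tau\ge-1$, then $\bar q(\tau)\le e^{v_0+1}\le80/n_1$. Otherwise (6) fails at $\tau+1$, so
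$$1\le\sum_{\ell<L}\frac1{n_{\ell+1}}\sum_{c\in V_\ell}\overline W_c(\tau+1).\tag{12}$$

Coordinate $x$ of $G_{\mathrm{par}(c)}$ is independent of $\mathcal T$, of $g_{-x}$ and of the other coordinates. Its density is $q$ convolved with a centered Gaussian of standard deviation $a'_\ell\le1$. By (3), at any $v\in[-\Lambda,\tau+2]$ this density is at least
$$\tfrac13\inf_{[v,v+1]}q\ \ge\ \bar q(\tau)/(1000\Lambda).$$
Hence
$$\bar q(\tau)\,\overline W_c(\tau+1)\le1000\Lambda\ \mathbb E\big[J_{c,x}(G_{\mathrm{par}(c)})\mid\mathcal T,g_{-x}\big].$$

Multiply (12) by $\bar q(\tau)$, include the case $\tau\ge-1$, and take expectations:
$$\mathbb E\bar q(\tau_x)\le\frac{80}{n_1}+1000\Lambda\sum_{\ell<L}\frac1{n_{\ell+1}}\sum_{c\in V_\ell}\mathbb EJ_{c,x}(G_{\mathrm{par}(c)}).$$
Now sum over $x$, using (5), $n_\ell/n_{\ell+1}=K$ and $\sum_{\ell<L}\beta_\ell^{-2}\le\beta_L^{-2}$. □

#### 4) Proof of Part I

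*Step 1: The instance.* Divide the agents, in a fixed way, into four groups:

- the relays, with agent 1 as the root;
- one *twin* for each relay in $V_1$;
- *hubs* $h_1,\dots,h_{\lfloor n/8\rfloor}$;
- the remaining $m\ge5n/8$ agents, which are the sources.

The sources have input $z_*$ at time 0. Every other input is $z'$.

Draw the wiring of Section V-B1. In round 1, join source $x$ to $u\in V_1$ if $u$ hears $x$, and to the twin of $u$ otherwise. All sources then have the same degree. In round $\ell+1\le L$, join each relay of $V_\ell$ to its parent. In every round $t\le n/8$, also join $h_t$ to all other agents. Afterwards use any fixed connected graph.

All edges are undirected and have weight $1/n$, and the diagonal entries complete the row sums to one. Assumption II.1 holds with $b=1$ and $\alpha=1/n$.

With probability at least $7/8-n^{-9}$, a given source $x$ has $g_x\ge v_0$ and $G_{u,x}\ge v_0-1$ for all $u\in V_1$. It is then missed by all of $V_1$ with probability at most $e^{-10/e}$. So it is heard with probability at least $0.85$. Given $\mathcal T$, these events are independent across sources, and $0.85m\ge0.53n$. By Chebyshev's inequality, the event
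$$\mathcal H=\{\text{at least }n/2\text{ sources are heard by }V_1\}$$
has probability at least $7/8$. The initial sample of every such source lies in $\mathcal C^{[1]}(L)$. The instance in the theorem is the one above conditioned on $\mathcal H$. We first analyze it without this conditioning.

*Step 2: Reduction to a tree protocol.* Condition on the seed, on $\eta(z')$, and on the noises of all samples at $z'$. Then $\theta\triangleq\eta(z_*)$ is Gaussian with variance $\sigma_*^2$. Given $\theta$, the sources' initial outputs $y_1,\dots,y_m$ are independent $\mathcal N(\theta,\sigma_e^2)$ variables, and they are independent of the wiring.

Before round $t$, hub $h_t$ has heard only the messages of $h_j$ in round $j$, for $j<t$. By induction, its message in round $t$ depends on neither $y$ nor the wiring. It follows that:

- The round-1 message of source $x$ is a function of $y_x$ alone.
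- The round-$(\ell+1)$ message of a relay in $V_\ell$ is a function of the labels and messages it received in round $\ell$.
- At any time $t\le n/8$, the root's prediction $\hat\theta=\mu^{[1]}(t)$ is a function of the labels and messages it receives in round $L$.

So for fixed $y$ and a fixed interval $\mathcal I$, the bit $\mathbf 1\{\hat\theta\in\mathcal I\}$ is the output of a tree protocol. Denote its function by $F_y$.

*Step 3: Sensitivity to $\theta$.* The value $F_y(g^{(x)})$ does not depend on $y_x$, because at popularity zero no relay hears $x$. Differentiating the Gaussian density therefore gives
$$\frac d{d\theta}\mathbb P_\theta\{\hat\theta\in\mathcal I\}=\sum_x\mathbb E_\theta\Big[\frac{y_x-\theta}{\sigma_e^2}\big(F_y(g)-F_y(g^{(x)})\big)\Big].$$
Proposition V.1 holds for every $y$, and $\mathbb E_\theta\max_x|y_x-\theta|\le\sigma_e\sqrt{2\ln(2n)}$. Hence
$$\Big|\frac d{d\theta}\mathbb P_\theta\{\hat\theta\in\mathcal I\}\Big|\le\Gamma\triangleq\sigma_e^{-1}(C\ln n)^{6L}\sqrt N.\tag{13}$$

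*Step 4: Predictive error.* Let $\delta=\frac18\min\{1/\Gamma,\sigma_*\}$, and let $f$ be the conditional density of $\theta$. The open intervals of radius $\delta$ around $\theta$ and $\theta+2\delta$ are disjoint, so (13) gives
$$\mathbb P_\theta\{|\hat\theta-\theta|<\delta\}+\mathbb P_{\theta+2\delta}\{|\hat\theta-\theta-2\delta|<\delta\}\le1+2\delta\Gamma\le\tfrac54.$$
Integrate this against $f(\theta)$, and use
$$\int|f(\theta+2\delta)-f(\theta)|\,d\theta\le2\delta/\sigma_*\le\tfrac14.$$
We obtain $\mathbb P\{|\hat\theta-\theta|<\delta\}\le3/4$. This remains true after averaging over the variables fixed in Step 2.

Since $\mathbb P(\mathcal H)\ge7/8$, we have $\mathbb P\{|\hat\theta-\theta|\ge\delta\mid\mathcal H\}\ge1/8$. The mean squared error given $\mathcal H$ is thus at least $\delta^2/8$, which is the stated bound after enlarging $C$. ∎

#### 5) Proof of Part II

Use the same agents, inputs and wiring, with the parameters computed for message length $tS$. Keep the source and tree edges in all rounds. Direct them from sources to relays or twins, and from children to parents, with weight $\alpha=1/(2n^2)$. Let $d_i^-$ and $d_i^+$ be the in-degree and out-degree of agent $i$ in these edges.

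Arrange the $n_h=\lfloor n/8\rfloor$ hubs in a path $h_1\to\dots\to h_{n_h}$ whose edges have weight $(n-n_h)n\alpha\le1/2$. For every other agent $i$, add an edge $h_{n_h}\to i$ of weight $n\alpha$, and an edge $i\to h_1$ of weight $(n+d_i^--d_i^+)\alpha$. At each agent, the incoming and outgoing weights have the same sum, which is at most $1/2$. Completing the diagonal gives a doubly stochastic matrix, and the graph is strongly connected.

Information about $y$ or the wiring enters the path only at $h_1$. It cannot affect the messages of $h_{n_h}$ in the first $t\le n_h$ rounds. Hence the first $t$ messages of source $x$ depend only on $y_x$. Likewise, the first $t$ messages of a relay are determined by the labels and first $t$ messages of its children or sources.

Treating the first $t$ messages of each relay as one message of $tS$ bits gives a tree protocol. Steps 3 and 4 above then apply unchanged. ∎

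### C. Proofs of the corollaries

**Proof of Corollary IV.3:** For the lower bound, apply Part I of Theorem IV.2 with depth $\min\{L,L_0\}$ and time $t=L$. This depth satisfies the theorem's hypothesis for large $n$. A supremum over instances is at least an average over them. If $L>L_0$, also use
$$N(n,S,L_0)\le Sn^{1/L_0}\le(\ln n)^{L_0}N(n,S,L).$$

For the upper bound, run Algorithm 1 on the samples with input $z_*$ only, so that a sketch has at most $s$ samples. In Line 4, use the plain average of the $X$ available samples, with variance $\sigma_e^2/X$. The proof of Theorem IV.1, Part II, applies with $r=0$.

Clip outputs to $[-n,n]$, and round outputs and averages to multiples of $1/n$. The choice of samples does not depend on outputs, so this changes the prediction by $\mathcal O(1/n)$ in root mean square. A message now consists of at most $s$ labels and outputs, one average and one count. These fit in $Cs\ln n$ bits.

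Take $s=\lfloor S/(C\ln n)\rfloor$. Since $n/2\le U\le n^2$, we have $N(n,S,L)/(C\ln n)\le M\le n^2$, and the upper bound follows. ∎

**Proof of Corollary IV.4:** Use an independent copy of the instance of Theorem IV.2, Part I, in each epoch, and a fixed connected graph in the round between epochs. Everything the agents know before an epoch's first samples is independent of that epoch's latent function, noises and wiring. It can therefore be treated as part of the seed, and the theorem applies within each epoch. With unlimited messages, agent 1 averages the at least $n/2$ samples that reach it in the first $L$ rounds of the epoch. ∎

## VI. CONCLUSION

On an unknown network with $S$-bit broadcasts, $n$ measurements that arrive within $L$ hops are worth $S(n/S)^{1/L}$ measurements in the worst case, up to a factor $n^{o(1)}$. An algorithm that pools raw samples and forwards its best prediction attains this value, and no fusion rule substantially improves on it. It remains open whether the factor $(\ln n)^{\mathcal O(L)}$ between the bounds can be made polylogarithmic uniformly in $L$, and what the law is for graphs of bounded degree.
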